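\documentclass{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pmax}{\bar p}
\newcommand{\Rbest}{\bar R}

\begin{document}
\title{The Limits of the Ratchet Effect in Repeated Sales with a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller without commitment posts a price to the same buyer in each of $n$ rounds, with no discounting. The buyer's value $v$ is drawn once from a distribution whose lowest point $\ell$ exceeds the seller's cost of zero. The standard prediction is that she charges $\ell$ in nearly every round. We determine the limit of the set of \emph{all} Perfect Bayesian Equilibrium outcomes, assuming that the distribution has a density bounded away from zero, plus possibly an atom at $\ell$, and that prices have a finite upper bound, which may be arbitrarily large. If $\mathbf E[v\mathbf 1\{v>\ell\}]\le\ell$, the standard prediction is exact. Otherwise the limit consists of all incentive compatible, individually rational mechanisms with nonnegative payments that bunch the types below an explicit cutoff. In the second case the seller can be held to bounded \emph{total} revenue, even when the value is uniform on $[100,101]$. In both cases her best equilibrium asymptotically earns at least half of the commitment revenue, and one half is tight. The bound on prices can be dropped under a slope condition on the revenue curve.
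\end{abstract}

\section{Introduction}
\label{sec:intro}
A seller who meets a customer repeatedly can use his past purchases to set her prices, so the customer has a reason to hide what the good is worth to him. This is the \emph{ratchet effect}. The accepted conclusion for long finite relationships, going back to \citet{HT88} and \citet{Sch93}, is that the seller gives up on learning and charges the lowest possible value until the last few rounds.

\citet{DPS19} took this conclusion as a baseline for measuring the power of commitment. They asked what a seller can earn in a Perfect Bayesian Equilibrium (PBE), and how that compares with her revenue under full commitment. For atomless distributions whose support starts at zero, they showed that pure threshold equilibria do not exist beyond two rounds, and they went on to study partial commitment. We return to the game with no commitment and consider all of its equilibria. We work in the \emph{gap case}, where the lowest value exceeds the seller's cost. This is the case in which the classical conclusion was derived.

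\paragraph{Questions we study.}
When is the ratchet outcome the only one? When it is not, which outcomes are possible, and how much does the seller lose by being unable to commit?

\begin{definition}
In the {\em $n$ rounds repeated sales game}, the buyer privately draws a value $v$ from a distribution $F$ whose support has smallest point $\ell>0$ and largest point $h>\ell$. In each round the seller posts a price $p\in[0,\pmax]$. If the buyer accepts, he gains $v-p$ and she gains $p$. If he rejects, both gain $0$. Payoffs are summed over the rounds. Here $\pmax\ge h$ is fixed, and $\pmax=\infty$ means that all nonnegative prices are allowed.
\end{definition}

\begin{definition}
$F$ is {\em diffuse} if it has no atom in $(\ell,h]$ and there is $c>0$ such that every interval $I\subseteq[\ell,h]$ has probability at least $c|I|$. An atom at $\ell$ is allowed.
\end{definition}

\begin{definition}
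A {\em mechanism} is a nondecreasing allocation rule $x:[\ell,h]\to[0,1]$ together with a payment rule
\[
w(v)=v\,x(v)-u_0-\int_\ell^v x(z)\,dz,\qquad 0\le u_0\le \ell\,x(\ell).
\]
The distance between two mechanisms is $\int(|x-x'|+|w-w'|)\,dF$. The {\em outcome} of a PBE gives each type's expected number of purchases and expected payment, both divided by $n$.
\end{definition}

These are exactly the incentive compatible, individually rational single-round mechanisms with nonnegative payments \citep{M81}. The outcome of every PBE is one of them.

\paragraph{A benchmark and a cutoff.}
Let $R(p)=p\Pr[v\ge p]$ and $R^*=\max_pR(p)$. A seller with full commitment earns $nR^*$, and no PBE earns more \citep{BB84,DPS19}. Our results depend on two further quantities. The first is
\[
\varphi(F)=\mathbf E\big[v\,\mathbf 1\{v>\ell\}\big]-\ell .
\]
This is what the seller would gain over the price $\ell$ if she dropped the lowest type and charged every other type his full value. When $\varphi(F)\ge0$, the second is the cutoff
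\[
\tau=\min\Big\{t\ge\ell:\ \int_{[\ell,t]}(v-\ell)\,dF(v)\ \ge\ \ell\,\Pr[v=\ell]\Big\}.
\]
If there is no atom at $\ell$, then $\varphi(F)>0$ and $\tau=\ell$.

\paragraph{Our results.}
Unless stated otherwise, the following results are for diffuse $F$ and finite $\pmax$.

\paragraph{1. The set of equilibrium outcomes.}
If $\varphi(F)\le0$, then for every $n$ and in every PBE, each type buys all $n$ units and pays $n\ell$. If $\varphi(F)>0$, the set of PBE outcomes converges to the set of all mechanisms whose allocation is constant on $[\ell,\tau)$ (Theorem~\ref{thm:main}). In that case, bunching below $\tau$ is the only restriction that the ratchet effect imposes in a long game. The restriction is already present at every finite horizon and for arbitrary $F$: two types below $\tau$ differ by at most two purchases in expectation (Theorem~\ref{thm:bunch}).

\paragraph{2. The worst equilibrium.}
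One might expect backward induction to secure at least $n\ell$ for the seller, since every type profits from a price below $\ell$. It does not. Whenever $\varphi(F)>0$, all long games have PBEs whose total revenue is bounded independently of $n$. For a value uniform on $[100,101]$, a promise not to raise prices after a purchase yields exactly $100n$ in every PBE (Proposition~\ref{prop:partial}). Without that promise the seller may give away all but a bounded number of units. The same collapse occurs for some five-point distributions on arbitrarily short intervals (Theorem~\ref{thm:five}).

\paragraph{3. The best equilibrium.}
If $\varphi(F)>0$, the set of PBE revenues per round converges to $[0,\Rbest]$, where
\[
\Rbest=\max\Big\{\ell,\ \max_{t\ge\tau}R(t)\Big\}.
\]
We have $\Rbest\ge R^*/2$, and the factor $1/2$ cannot be improved (Theorem~\ref{thm:ratio}). For example, let $v=1$ with probability $3/7$, and let $v$ be uniform on $[1,7]$ otherwise. Then $\tau=4$. The ratchet outcome earns $1$ per round, the best PBE earns $8/7$ in the limit, and commitment earns $7/6$.

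\paragraph{The bound on prices.}
\citet{DPS19} take $\pmax=\infty$. Our restrictions on equilibria and our five-point example hold in that model as well. The full characterization holds there provided that each truncation of $F$ to an interval $[\ell,t]$ has some PBE at every horizon. We prove this existence under a slope condition on $R$. The condition holds whenever $\ell$ is a monopoly price, for uniform distributions with $h\le6\ell$, and in the example above. We do not prove existence for every diffuse $F$ when $\pmax=\infty$.

\paragraph{Techniques.}
The restrictions come from the linearity of $\varphi$. However the buyer splits a belief on which $\varphi$ is negative, it stays negative on one of the two parts, and we follow that part to the end of the game.

The constructions start from beliefs for which the two rounds game has two equilibria with different revenues. Over many rounds this difference grows until the seller can be made to give the good away. We call such beliefs \emph{flexible}. The main difficulty is that a distribution such as $U[100,101]$ has no such multiplicity to start from. We build one special belief whose monopoly price is its lowest point, but which the buyer is willing to split into two flexible parts. We then show that an arbitrarily small copy of this belief passes its flexibility on to the rest of the distribution, one slice at a time. A slice of mass $M$ at value $y$ can absorb mass $M(y-\ell)/\ell$ from the atom at $\ell$. This is why the constructions reach exactly the boundary given by $\varphi$.

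\subsection{Related Work}

\paragraph{Finite horizon repeated sales.}
\citet{HT88} treat two types. \citet{Sch93} treats any finite number of types, with the roles of buyer and seller reversed. His theorem concerns sequential equilibria with a weak Markov property, although it is summarized in \citet{DPS19} as a statement about every PBE. Theorem~\ref{thm:five} shows that some restriction on equilibria is needed in the undiscounted game. Theorem~\ref{thm:rigid} gives a condition under which none is needed. For a continuum of types and two periods, \citet{LT88} show that the lack of commitment forces pooling, and \citet{DS21} study how it shapes a seller's product line.

\paragraph{Infinite horizon models.}
For the sale of a single durable unit, the gap case has an essentially unique equilibrium under standard conditions \citep{FLT85,GSW86}, while the no-gap case admits a folk theorem \citep{AD89}. For infinitely repeated sales, \citet{ILPT17} study multiplicity, refinements and competing buyers, and \citet{PPT25} add naive buyers. \citet{GM20} and \citet{EMW24} study the ratchet effect in infinite horizon contracting with two types. These models have no last round, whereas our cutoff $\tau$ comes from backward induction.

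\paragraph{Ideas we use.}
Using several equilibria of a short game as rewards and punishments in a long one is due to \citet{BK85}. The punishment in Lemma~\ref{lem:pool} adapts an idea of \citet{BBM15}: a market can be segmented so that the seller gains nothing from the segmentation. Moving the belief to the highest value after an unexpected action is a standard device, also used by \citet{DPS19}. The finite horizon results of \citet{KMRW82} and \citet{FM86} rely on specially chosen behavioral types. Here the prior is given, and the types differ only in their value.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:every} proves the restrictions that every PBE satisfies. Section~\ref{sec:flex} constructs equilibria with bounded revenue. Section~\ref{sec:limit} proves the characterization and its consequences for revenue. Section~\ref{sec:conc} lists open problems.

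\section{Preliminaries}
\label{sec:prelim}

\paragraph{Perfect Bayesian Equilibrium.}
We use the definition of \citet{DPS19}. Both players may randomize, and strategies are Borel. The seller's belief does not change when she posts a price. It follows Bayes' rule after any action of the buyer to which it gives positive probability, and it is unrestricted after other actions. The seller and every type of buyer best respond after every history.

\paragraph{Beliefs.}
A \emph{belief} is a nonzero finite measure $\mu$ on $[\ell,h]$, and $|\mu|$ is its mass. An \emph{equilibrium for $\mu$} is a PBE with prior $\mu/|\mu|$. We multiply its revenue by $|\mu|$, so that revenues add when a belief is split. Write $S_\mu(v)=\mu[v,h]$, $R_\mu(v)=vS_\mu(v)$ and $R^*_\mu=\max R_\mu$. The maximizers of $R_\mu$ are the \emph{monopoly prices}. We call $\mu$ \emph{$a$-soft} if it is carried by $[a,h]$ and $a$ is a monopoly price. A sum of $a$-soft beliefs is $a$-soft. Throughout, $a\ge\ell$.

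\paragraph{Utilities.}
In a $k$ rounds equilibrium, let $U(v)$ be the optimal utility of a buyer with value $v$, and let $q(v)$ be his expected number of purchases. We define these for all $v\in[\ell,h]$, including values outside the support of the belief. Since $U$ is a supremum of affine functions, it is convex, with slopes in $[0,k]$, and $q(v)$ is a subgradient at $v$. Also $U\ge0$. Type $v$ pays $vq(v)-U(v)\ge0$.

\paragraph{Responses.}
A $k$ rounds \emph{response} of $\mu$ to a price $p$ consists of a decomposition $\mu=\mu_\acc+\mu_\rej$ and a $k-1$ rounds equilibrium for each part. If a part is zero, its equilibrium may be for any belief. Put
\[
W_\acc(v)=v-p+U_\acc(v),\qquad W_\rej(v)=U_\rej(v),\qquad W=\max\{W_\acc,W_\rej\}.
\]
We require that $W_i=W$ on $\supp\mu_i$ for $i\in\{\acc,\rej\}$. The \emph{value} of the response is $p|\mu_\acc|$ plus the continuation revenues of the nonzero parts.

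\begin{fact}
\label{fact:assemble}
Every equilibrium specifies a response to each price, and the seller almost surely posts a price whose response has maximal value. Conversely, choose a response to each price so that one of them has maximal value. Then there is an equilibrium that {\em opens with} that response. Its utility is $W$ and its revenue is that value.
\end{fact}

For the converse, let each type take a strictly better action when he has one, and otherwise accept with probability $d\mu_\acc/d\mu$. All choices below can be made Borel in the price.

\paragraph{Sales and refusals.}
Let $E$ be an equilibrium for $\mu$ with utility $U$ and revenue $\Pi$. Two responses followed by $E$ will be used repeatedly.
\begin{enumerate}
\item A \emph{sale} at a price $p\le\min\supp\mu$. Everyone accepts, and $E$ follows either action, so an unexpected rejection is ignored. The utility is $(v-p)^++U(v)$ and the value is $p|\mu|+\Pi$.
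\item A \emph{refusal} of a price $p$ such that $U(v)\ge v-p$ on $\supp\mu$. Everyone rejects and $E$ follows. After an unexpected purchase, the seller believes for the rest of the game that $v=h$, and she always posts $h$. The value is $\Pi$.
\end{enumerate}
An \emph{idle round} is a refusal of the price $h$. It changes neither utility nor revenue.

\section{What holds in every equilibrium}
\label{sec:every}
In this section $F$ need not be diffuse, and $\pmax$ may be infinite. Extend $\varphi$ linearly to measures:
\[
\varphi(\mu)=\int_{(\ell,h]}v\,d\mu-\ell|\mu|=\int(v-\ell)\,d\mu-\ell\,\mu\{\ell\}.
\]
A belief with $\varphi(\mu)\le0$ has an atom at $\ell$ and is $\ell$-soft.

\subsection{A heavy atom at the lowest value}

\begin{theorem}
\label{thm:rigid}
If $\varphi(\mu)\le0$, every $k$ rounds equilibrium for $\mu$ has revenue $k\ell|\mu|$ and $U(\ell)=0$. If moreover $\varphi(\mu)<0$, or $\supp\mu$ has more than two points, then $q\equiv k$ and $U(v)=k(v-\ell)$.
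\end{theorem}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. We first show that a price $p<\ell$ is accepted almost surely. Suppose that $\mu_\rej\ne0$.

\textbf{Case 1: $\varphi(\mu_\rej)\le0$.} Then $\mu_\rej$ has an atom at $\ell$. By induction $W_\rej(\ell)=0<\ell-p\le W_\acc(\ell)$, a contradiction.

\textbf{Case 2: $\varphi(\mu_\rej)>0$.} Then $\varphi(\mu_\acc)<0$, so $\mu_\acc$ has an atom at $\ell$ and $W_\acc(\ell)\ge W_\rej(\ell)$. By induction $W_\acc$ has slope $k$, while $W_\rej$ has slope at most $k-1$. Every type above $\ell$ therefore accepts. So $\mu_\rej$ is carried by $\{\ell\}$, which contradicts $\varphi(\mu_\rej)>0$.

Thus every $p<\ell$ earns $(p+(k-1)\ell)|\mu|$, and the equilibrium revenue $\Pi$ is at least $k\ell|\mu|$. For an upper bound on the payment of a type $v>\ell$, use
\begin{equation}
\label{eq:two}
q(v)\le k,\qquad U(v)\ge U(\ell)+q(\ell)(v-\ell).
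\end{equation}
These show that he pays at most $(k-q(\ell))v$ more than type $\ell$, who pays $\ell q(\ell)-U(\ell)$. Integrating gives
\[
\Pi\le k\ell|\mu|+(k-q(\ell))\,\varphi(\mu)-U(\ell)|\mu| .
\]
Hence $\Pi=k\ell|\mu|$ and $U(\ell)=0$, and both parts of~\eqref{eq:two} are equalities for $\mu$-almost every $v>\ell$. If $\varphi(\mu)<0$, we also get $q(\ell)=k$. If the support has more than two points, there are two types $\ell<v<v'$ with equality in~\eqref{eq:two}. Then $q(\ell)(v'-v)=U(v')-U(v)\ge k(v'-v)$, so again $q(\ell)=k$. Finally, $q$ is nondecreasing.
\end{proof}

\subsection{Bunching at the bottom}
For $\varphi(\mu)\ge0$, let $\tau(\mu)$ be the least $t\ge\ell$ with $\varphi(\mu|_{[\ell,t]})\ge0$. It exists because this expression is nondecreasing and right-continuous in $t$. If $\mu$ has an atom at $\ell$, then $\tau(\mu)>\ell$ and $\tau(\mu)\in\supp\mu$.

\begin{lemma}
\label{lem:slopes}
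Let $\mu$ have an atom at $\ell$. In every $k$ rounds equilibrium for $\mu$:
\begin{enumerate}
\item if $\varphi(\mu)\ge0$, then $U'(\tau(\mu)-)\le U'(\ell+)+1$;
\item $q(\ell)\ge\inf\{U'(v-):v\in\supp\mu,\ v>\ell\}-1$, where an empty infimum is read as $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$, starting from $k=0$. The utility $U$ is the average of $W$ over the seller's first price. By bounded convergence, the one-sided derivatives average in the same way. So does the infimum in part 2, which is a limit along one fixed nonincreasing sequence of support points. It therefore suffices to fix the first price and prove both claims for $W$. Since $W_i\le W$ with equality on $\supp\mu_i$,
\begin{equation}
\label{eq:touch}
W_i'(v+)\le W'(v+)\quad\text{and}\quad W_i'(v-)\ge W'(v-)\qquad\text{for }v\in\supp\mu_i .
\end{equation}

For part 1, we have $\varphi(\mu|_{[\ell,t]})<0$ for all $t\in[\ell,\tau(\mu))$. By linearity, and monotonicity in $t$, one part $\mu_i$ satisfies the same inequality for all such $t$. This part has an atom at $\ell$. If $\varphi(\mu_i)<0$, then Theorem~\ref{thm:rigid} and~\eqref{eq:touch} give $W'(\ell+)\ge k-1$, which suffices. Otherwise $t_i=\tau(\mu_i)$ lies in $\supp\mu_i$ and is at least $\tau(\mu)$. Convexity, \eqref{eq:touch} and induction then give
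\[
W'(\tau(\mu)-)\le W'(t_i-)\le W_i'(t_i-)\le W_i'(\ell+)+1\le W'(\ell+)+1 .
\]

For part 2, consider any action $i$ that type $\ell$ takes with positive probability. Then $\mu_i$ has an atom at $\ell$. If $\mu_i$ is carried by $\{\ell\}$, he buys at least $k-1$ units by Theorem~\ref{thm:rigid}. Otherwise, by induction, his expected total after choosing $i$ is at least $\inf W_i'(v-)-1$, with the infimum over $v\in\supp\mu_i\setminus\{\ell\}$. Now apply~\eqref{eq:touch} and average over his actions.
\end{proof}

\begin{theorem}
\label{thm:bunch}
Let $\varphi(F)\ge0$. In every PBE of the $n$ rounds game, $q(v)\le q(\ell)+2$ for all $v\in[\ell,\tau)$, and the revenue is at most $n\Rbest+2R^*$.
\end{theorem}
\begin{proof}
The first claim is vacuous if there is no atom at $\ell$. Otherwise Lemma~\ref{lem:slopes} gives $q(v)\le U'(\tau-)\le U'(\ell+)+1\le q(\ell)+2$.

For $0\le s<q(h)$, put $z(s)=\inf\{v\in[\ell,h]:q(v)>s\}$. Type $v$ pays $\int_0^{q(v)}z(s)\,ds-U(\ell)$, so the revenue is at most $\int_0^{q(h)}R(z(s))\,ds$. We have $z(s)=\ell$ for $s<q(\ell)$, and $z(s)\ge\tau$ for $s\ge q(\ell)+2$. The integrand is at most $\Rbest$ on these two ranges and at most $R^*$ between them.
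\end{proof}

\section{Equilibria with bounded revenue}
\label{sec:flex}
The results of this section hold for both finite and infinite $\pmax$.

\subsection{Flexible beliefs}

\begin{definition}
A belief $\mu$ is {\em flexible} if, for some number of rounds, it has an equilibrium with $U(v)\ge v$ on $\supp\mu$. We call such an equilibrium a {\em giveaway}.
\end{definition}

Any equilibrium that opens with the price $0$ is a giveaway. The next lemma shows that any opening price below the lowest value is enough for flexibility.

\begin{lemma}
\label{lem:pad}
Let $\mu$ be carried by $[a,h]$ and let $0\le\pi\le a$. Suppose that $E$ is a $K$ rounds equilibrium for $\mu$ with revenue $\Pi$ and with $U(v)\ge v-\pi$ on $\supp\mu$. Then for $k>K$, every $k$ rounds response of value at least $\Pi+(k-K)\pi|\mu|$ opens an equilibrium. If $\pi<a$, then $\mu$ is flexible.
\end{lemma}
\begin{proof}
By induction on $k$, putting $k-1-K$ sales at price $\pi$ before $E$ gives an equilibrium $E'$, whose utility is at least $U$. Answer prices $p\le\pi$ by a sale and prices $p>\pi$ by a refusal, each followed by $E'$. These responses have value at most $\Pi+(k-K)\pi|\mu|$. Fact~\ref{fact:assemble} gives the first claim.

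In particular, $E$ may be preceded by $j$ sales at price $a$. If $\pi<a$, choose $j$ with $ja\ge(j+1)\pi$. The resulting equilibrium may then be preceded by a sale at price $0$.
\end{proof}

Taking $\pi=0$ gives the two properties for which we need flexibility. If $\mu$ has a $K$ rounds giveaway with revenue $\Pi$, then:
\begin{description}
\item[(F1)] Every response with more than $K$ rounds and value at least $\Pi$ opens an equilibrium.
\item[(F2)] An equilibrium with at least $K$ rounds and revenue at least $\Pi$ may be preceded by any sequence of idle rounds and sales.
\end{description}
In particular, every longer game has an equilibrium with total revenue $\Pi$, in which the good is free until the last $K$ rounds.

We will also use the following test. Put $\hat p=\pmax$ if $\pmax$ is finite, and $\hat p=h$ otherwise.

\begin{lemma}
\label{lem:test}
Suppose that a belief $\mu$ satisfies the following conditions.
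\begin{enumerate}
\item There is $C$ such that, for all large $k$, every $p\le\hat p$ has a $k$ rounds response of value at most $C$.
\item For every $C'$ and all large $k$, the price $0$ has a $k$ rounds response of value at least $C'$.
\item If $\pmax=\infty$, then $\mu$ has an equilibrium at every horizon.
\end{enumerate}
Then $\mu$ is flexible.
\end{lemma}
\begin{proof}
If $\pmax<\infty$, take $C'=C$. Fact~\ref{fact:assemble} gives an equilibrium that opens with the price $0$.

If $\pmax=\infty$, fix a large $k$ and a $k-1$ rounds equilibrium, with revenue $\Pi$. Answer the prices above $h$ by a refusal followed by this equilibrium, and the other prices as in condition 1. If $\Pi\ge C$, an idle round is optimal. If $\Pi<C$, a response to $0$ of value at least $C$ is optimal. Either way there is a $k$ rounds equilibrium with revenue $\Pi'\ge C$. By the first of these two cases, idle rounds extend it to all longer horizons. Thus in long games every price has a response of value at most $\Pi'$. Apply condition 2 with $C'=\Pi'$.
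\end{proof}

\subsection{Two rounds game}
A belief $\mu$ carried by $[a,h]$ satisfies the \emph{slope condition at $a$} if the following holds: whenever a line of slope $m$ lies weakly above $R_\mu$ on $[a,h]$ and touches it at a point $z>a$, we have $mz\le a|\mu|$. Every $a$-soft belief satisfies it, since all such lines then have $m\le0$.

\begin{lemma}
\label{lem:pool}
Let $\mu$ satisfy the slope condition at $a$. Then every price has a two rounds response of value at most $a|\mu|+R_\mu^*$. For every $k\ge1$ and every monopoly price $y$, there is a {\em pooling equilibrium} consisting of $k-1$ sales at price $a$ and a final price $y$. Its utility on $[a,h]$ is $(k-1)(v-a)+(v-y)^+$.
\end{lemma}
\begin{proof}
We drop the subscript $\mu$. Let $p^*$ be the smallest monopoly price. Answer $p\le a$ by a sale, and any other $p\ge p^*$ by a refusal, each followed by the price $p^*$. It remains to answer $a<p<p^*$.

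The least concave majorant of $R$ on $[a,h]$ has a supporting line $r+mv$ at $p$. Since $R$ is upper semicontinuous, this line touches $R$ at points $z_1\le p\le z_2$. From $R(z_1)<R^*\le r+mp^*$ we get $m>0$ and $z_2\le p^*$. The slope condition gives $mz_2\le a|\mu|\le r+ma$, so $r>0$. Put $r'=R^*-r$, and note that $mz_2\le r'\le mp^*$.

\emph{The decomposition.} On $[a,h]$, let $\chi(z)=\min\{m,r'/z\}$ and define
\begin{align*}
S_\rej(v)&=\sup_{z\in[v,h]}\big(S(z)-\chi(z)\big)^+,\\
S_\acc(v)&=S(v)-S_\rej(v)=\min\Big\{S(v),\ \inf_{z\in[v,h]}\big(S(v)-S(z)+\chi(z)\big)\Big\}.
\end{align*}
Both are nonnegative, $S_\rej$ is nonincreasing, and $S_\acc\le\chi$. To see that $S_\acc$ is nonincreasing, let $v<v'$. In the formula for $S_\acc(v)$, a term with $z\ge v'$ is at least the corresponding term for $v'$. A term with $z<v'$ is at least $\chi(v')\ge S_\acc(v')$. The two functions have a left-continuous sum, so both are left-continuous. They therefore define a decomposition $\mu=\mu_\acc+\mu_\rej$.

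\emph{The final prices.} We have $z(S(z)-\chi(z))=\max\{R(z)-mz,\,R(z)-r'\}\le r$, with equality at $z_1$ and $z_2$. So $z_1$ and $z_2$ are monopoly prices of $\mu_\rej$, with revenue $r$. It follows that $S_\acc(z_2)=m$, so $\mu_\acc$ has mass $m$ and is carried by $[z_2,h]$.

Let $z_3\ge p^*$ be the largest point with $R(z_3)\ge r'$. As $\chi(z)=r'/z$ for $z\ge p^*$, the function $S_\rej$ vanishes above $z_3$, and $z_3S_\acc(z_3)=r'$. Since $S_\acc\le\chi$, the point $z_3$ is a monopoly price of $\mu_\acc$.

\emph{The buyer's incentives.} After a purchase the seller posts $z_3$. After a rejection she randomizes between $z_1$ and $z_2$ with mean $p$. Then $W_\acc(v)=v-p+(v-z_3)^+$, while $W_\rej(v)\ge v-p$ with equality for $v\ge z_2$. Thus rejecting is optimal up to $z_3$ and accepting is optimal from $z_2$ on, as required. The value is $pm+r+r'\le a|\mu|+R^*$.

A sale at $a$ followed by $y$ has value exactly $a|\mu|+R^*$, so it opens an equilibrium. Lemma~\ref{lem:pad} with $\pi=a$ extends it to $k>2$. The case $k=1$ is immediate.
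\end{proof}

The decomposition above makes the buyer's action worthless to the seller as information: her final revenues $r$ and $r'$ add up to $R^*$. A threshold decomposition can give her more, and this produces a second equilibrium.

\begin{lemma}
\label{lem:seed}
Let $\mu$ be carried by $[a,h]$, and let $u>a$ be a monopoly price. Suppose that on $[a,u]$ the curve $R_\mu$ lies weakly below its chord, and that the slope $m$ of this chord satisfies $0<um\le a|\mu|$. Then $\mu$ satisfies the slope condition at $a$. If there is also a monopoly price $u'>u$ with $S_\mu(u')\le m$, then $\mu$ is flexible.
\end{lemma}
\begin{proof}
A line above $R_\mu$ that touches it in $(a,u]$ has slope at most $m$. One that touches it beyond $u$ has slope at most $0$. This proves the slope condition.

Answer the price $u$ by letting the top mass $m$ accept, so that $S_\acc=\min\{S_\mu,m\}$. Since $S_\mu(u')\le m\le S_\mu(u)$, the part $\mu_\acc$ is carried by $[u,h]$ and has monopoly price $u'$, with revenue $R_\mu^*$. The part $\mu_\rej$ is carried by $[a,u']$. Its revenue curve $(R_\mu(v)-mv)^+$ is maximized at $u$. With final prices $u'$ and $u$ we get $W_\acc(v)=v-u+(v-u')^+$ and $W_\rej(v)=(v-u)^+$, so this is a response. Its value is
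\[
um+R_\mu^*+(R_\mu^*-um)=2R_\mu^*>a|\mu|+R_\mu^* .
\]
By Lemma~\ref{lem:pool} it opens a two rounds equilibrium $E$.

For $\pi<a$ close to $a$, a sale at $\pi$ followed by $E$ has value at least $2a|\mu|+R_\mu^*$. By Lemma~\ref{lem:pad}, applied to the two rounds pooling equilibrium, this sale opens a three rounds equilibrium. Its utility is at least $v-\pi$, so Lemma~\ref{lem:pad} shows that $\mu$ is flexible.
\end{proof}

\begin{remark}
Let the values $1,2,3$ have probabilities $\frac14,\frac14,\frac12$. The two rounds game has equilibria with revenues $5/2$ and $3$. With three rounds, the seller is willing to open with the price $1/2$ in order to reach the better one.
\end{remark}

\subsection{Five values}
Lemma~\ref{lem:seed} applies only when the lowest value is not a monopoly price. We now build a flexible belief for which it is.

\begin{lemma}
\label{lem:five}
Let $b>1$ and $ab^3\le h$. There is a flexible belief on five points, the smallest being $a$ and the largest $ab^3$, whose only monopoly price is $a$. If $ab^3<z\le h$, there is also a flexible $a$-soft belief on $[a,z]$ with a bounded density.
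\end{lemma}
\begin{proof}
Rescale so that $a=1$. Let $g(t)=2-1/t$, so that $1<g(t)<t$ for $t>1$. For $u\in(1,b)$, define three probability measures on $\{1,u,b,b^2,b^3\}$ by their revenue curves:
\[
\begin{array}{c|ccccc}
v&1&u&b&b^2&b^3\\\hline
R_\alpha(v)&1&g(u)&g(u)/b&g(u)&g(u)\\
R_\beta(v)&1&1&1/b&1&0\\
R_\gamma(v)&1&u\,g(b)/b&g(b)&g(b)/b&g(b)
\end{array}
\]
In each row $R(v)/v$ is nonincreasing, so these measures exist. Note that $\gamma$ has no mass at $u$, and that $\beta$ is $1$-soft and has no mass at $b^3$. Put
\[
\lambda=b^2/u-g(u)>0,\qquad \nu=\alpha+\lambda\beta,\qquad \kappa=\nu+\gamma .
\]

\emph{Step 1: $\kappa$ is $1$-soft.} As $u\downarrow1$, the values of $R_\kappa$ at the five points tend to
\[
b^2+1,\qquad b^2+g(b)/b,\qquad b+g(b),\qquad b^2+g(b)/b,\qquad 1+g(b).
\]
The first is strictly the largest. Fix $u$ so close to $1$ that $1$ is the only monopoly price of $\kappa$.

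\emph{Step 2: $\nu$ and $\gamma$ are flexible.} We apply Lemma~\ref{lem:seed}. The belief $\nu$ has monopoly prices $u$ and $b^2$. Its chord on $[1,u]$ has slope $1/u$, and $S_\nu(b^2)=1/u$. The belief $\gamma$ has monopoly prices $b$ and $b^3$. Its chord on $[1,b]$ has slope $1/b$, and $S_\gamma(b^3)<1/b$. Both beliefs have mass at least $1$, so both are flexible. The same lemma shows that $\alpha$, whose chord on $[1,u]$ has slope $1/u$, and $\gamma$ satisfy the slope condition at $1$.

\emph{Step 3: $\nu$ and $\gamma$ have equilibria with the same utility.} For a large integer $s$, let
\[
G_s(v)=s(v-1)+(v-b^3)^+,\qquad v\in[1,h].
\]
For $\gamma$, take the $s+1$ rounds pooling equilibrium with final price $b^3$. It has utility $G_s$ and revenue $s|\gamma|+R_\gamma(b^3)$.

For $\nu$, consider the following $s+1$ rounds response to the price $1$. The part $\alpha$ accepts and plays its pooling equilibrium with final price $b^3$. The part $\lambda\beta$ rejects and plays its pooling equilibrium with final price $1$. Then $W_\acc=G_s$ and $W_\rej(v)=s(v-1)$. These agree up to $b^3$, and $\beta$ is carried by $[1,b^3]$, so this is a response. Its value is $s|\nu|+R_\nu(b^3)$. By (F1), for large $s$ it opens an equilibrium, and that equilibrium has utility $G_s$.

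\emph{Step 4: $\kappa$ is flexible.} Fix an integer $j\ge\hat p$. Answer any price $p\le\hat p$ by letting $\nu$ accept and $\gamma$ reject. After a purchase come $j-1$ sales at price $0$. After a rejection come $j$ sales at price $p/j\le1$. Each branch then has as many idle rounds as the horizon requires, and ends with its equilibrium from Step 3. For large $s$, both continuations are equilibria by (F2). Both actions give every type in $[1,h]$ the utility $jv-p+G_s(v)$, so this is a response.

Its value is $(p+s)|\kappa|+R_\kappa(b^3)$. For fixed $s$ this is bounded independently of $p$ and of the horizon, and it tends to infinity with $s$. Being $1$-soft, $\kappa$ has equilibria at all horizons. By Lemma~\ref{lem:test}, it is flexible.

\emph{A bounded density.} In $\alpha$, $\beta$ and $\gamma$, spread the atom at each point $t$ uniformly over $[t,t+\delta]$. For small $\delta$ the table is unchanged. Each of the five revenue curves used above then decreases on every such interval where its measure has mass, and is linear and nondecreasing elsewhere. The maximum of each curve, the monopoly prices named above and the chord inequalities are therefore preserved. Also $\beta$ is still carried by $[1,b^3]$. Steps 1--4 apply as before.
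\end{proof}

\begin{theorem}
\label{thm:five}
For all $0<\ell<h\le\pmax\le\infty$ with $h$ finite, there is a five-point distribution on $[\ell,h]$ whose only monopoly price is $\ell$, and a constant $K$, with the following property. For every $n\ge K$, the $n$ rounds game has a PBE in which the good is sold at price $0$ in the first $n-K$ rounds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:five} with $a=\ell$ and $b^3=h/\ell$, and then apply (F2).
\end{proof}

\subsection{Intervals of values}
The next lemma lets a flexible belief absorb another belief of any mass.

\begin{lemma}
\label{lem:absorb}
Let $\mu_0$ be flexible, $a$-soft and carried by $[a,y]$. Let $\mu_1$ be $a$-soft, with $y$ also a monopoly price. Then $\mu=\mu_0+\mu_1$ is flexible and $a$-soft.
\end{lemma}
\begin{proof}
The sum is $a$-soft. Take $k$ large, and answer each price $p\le a$ as follows. The part $\mu_1$ accepts and plays its pooling equilibrium with final price $y$. The part $\mu_0$ rejects, is then sold one unit at price $p$, and faces the price $a$ in the last $k-2$ rounds. This is an equilibrium for $\mu_0$ by Lemma~\ref{lem:pool} and (F2). On $[a,h]$,
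\[
W_\rej(v)=v-p+(k-2)(v-a),\qquad W_\acc(v)=W_\rej(v)+(v-y)^+ .
\]
So this is a response. Its value is $(p+(k-2)a)|\mu|+a|\mu_1|$, which is at most $(k-1)a|\mu|+a|\mu_1|$.

Let $E$ be the $k-1$ rounds equilibrium for $\mu$ with constant price $a$. Answer each $p>a$ by a refusal followed by $E$, which has value $(k-1)a|\mu|$. Now put $\pi=a|\mu_1|/|\mu|<a$. A sale at $\pi$ followed by $E$ has value $(k-1)a|\mu|+a|\mu_1|$, so it opens an equilibrium. By Lemma~\ref{lem:pad}, $\mu$ is flexible.
\end{proof}

\begin{lemma}
\label{lem:narrow}
Let $\mu$ be an atomless belief on $[a,z]\subseteq[\ell,h]$ that gives each subinterval $I$ mass at least $c|I|$. If $|\mu|\le c\ell/4$, then $\mu$ is $a$-soft and flexible.
\end{lemma}
\begin{proof}
Put $M=|\mu|$, so that $z-a\le M/c\le a/4$. For any belief $\nu$ carried by $[a,h]$ and any $v\ge a$,
\begin{equation}
\label{eq:soft}
\nu[a,v)\ge(v-a)|\nu|/\ell\quad\Longrightarrow\quad R_\nu(v)=v|\nu|-v\,\nu[a,v)\le a|\nu| .
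\end{equation}
Hence $\mu$ is $a$-soft. In the same way, its restriction to any subinterval $[y,y']$ is $y$-soft.

Let $y_2$ be the median of $\mu$, and put $\theta=M(y_2-a)/(2a)\le M/8$. Choose $y_0\in(a,y_2)$ with $\mu[a,y_0]<\theta$. Lemma~\ref{lem:five} gives a flexible $a$-soft belief $\kappa$ on $[a,y_0]$, which we scale to have density at most $c/4$. Then $|\kappa|\le\theta/4$.

For $y\in[y_0,y_2]$, let $\rho_y$ have density $y\,\mu[y,y_2]/v^2$ at $v\in[a,y]$. This density is at most $5M/(8a)\le c/4$. So
\[
\sigma_y=\mu|_{[a,y]}-\rho_y-\kappa
\]
is at least $c/2$ times Lebesgue measure on $[a,y]$. Its mass is continuous in $y$. It is less than $\theta$ at $y_0$, and it equals $M/2-|\kappa|>\theta$ at $y_2$. Choose $y_1\in(y_0,y_2)$ with $|\sigma_{y_1}|=\theta$. Then $\mu=\kappa+\mu_1+\mu_2$, where
\[
\mu_1=\rho_{y_1}+\mu|_{[y_1,y_2]},\qquad \mu_2=\sigma_{y_1}+\mu|_{[y_2,z]} .
\]

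The curve $R_{\mu_1}$ is constant on $[a,y_1]$ and is no larger beyond $y_1$. So $a$ and $y_1$ are monopoly prices of $\mu_1$. For $\mu_2$, the choice of $\theta$ gives $R_{\mu_2}(a)=y_2M/2=R_{\mu_2}(y_2)$. Its curve is at most this value on $[a,y_1]$ by~\eqref{eq:soft}, increases on $[y_1,y_2]$, and is no larger beyond $y_2$. So $a$ and $y_2$ are monopoly prices of $\mu_2$. Apply Lemma~\ref{lem:absorb} to add $\mu_1$ to $\kappa$, and then again to add $\mu_2$.
\end{proof}

\begin{lemma}
\label{lem:bottom}
Let $F$ be diffuse with $\varphi(F)>0$. For every $\epsilon>0$ there is $t\in(\tau,h)$ such that $F(\tau,t]\le\epsilon$ and $F|_{[\ell,t]}$ is flexible.
\end{lemma}
\begin{proof}
If there is no atom at $\ell$, this follows from Lemma~\ref{lem:narrow}. Otherwise choose $t'\in(\tau,h)$ with $F(\tau,t']\le\epsilon$. Then $\int_{[\ell,t']}(v-\ell)\,dF>\ell F\{\ell\}$. Partition $(\ell,t']$ into intervals $J_i=(y_i,y_{i+1}]$, with $y_0=\ell$, so finely that each has mass at most $c\ell/4$ and $\sum_i(y_i-\ell)F(J_i)>\ell F\{\ell\}$. By continuity we can cut the partition off at a point $t\le t'$, shortening its last remaining interval, so that
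\[
\sum_i(y_i-\ell)F(J_i)=\ell F\{\ell\}.
\]
The sum is strictly less than $\int_{[\ell,t]}(v-\ell)\,dF$, so $t>\tau$. With $\delta_\ell$ the unit mass at $\ell$, put
\[
\mu_i=F|_{J_i}+\frac{y_i-\ell}{\ell}\,F(J_i)\,\delta_\ell .
\]
These measures sum to $F|_{[\ell,t]}$. By Lemma~\ref{lem:narrow}, $\mu_0$ is flexible and $\ell$-soft, and each $F|_{J_i}$ is $y_i$-soft. Since $\ell|\mu_i|=y_iF(J_i)$, both $\ell$ and $y_i$ are monopoly prices of $\mu_i$. The sum $\mu_0+\dots+\mu_{i-1}$ is carried by $[\ell,y_i]$. So Lemma~\ref{lem:absorb} adds $\mu_1,\mu_2,\dots$ in turn.
\end{proof}

\section{The limit set of equilibrium outcomes}
\label{sec:limit}
In this section $F$ is diffuse. We use the following assumption.
\begin{description}
\item[(A)] Either $\pmax<\infty$, or $F|_{[\ell,t]}$ has an equilibrium for every horizon and every $t\in(\ell,h]$.
\end{description}

\begin{remark}
\label{rem:A}
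If $F$ satisfies the slope condition at $\ell$, then {\rm(A)} holds for $\pmax=\infty$. Indeed, with $s=F(t,h]$, the truncation has mass $1-s$ and revenue curve $(R(v)-sv)^+$. Suppose that a line of slope $m>0$ lies above this curve and touches it at $z>\ell$. The line is positive at $z$, so adding $sv$ gives a line above $R$ that touches it at $z$. Hence $mz\le\ell-sz\le\ell(1-s)$, and Lemma~\ref{lem:pool} applies.

The distribution $U[\ell,h]$ is $\ell$-soft if $h\le2\ell$. If $2\ell\le h\le6\ell$, it satisfies the slope condition because $vR'(v)\le h^2/(8(h-\ell))\le\ell$.
\end{remark}

\subsection{Screening}
By (F2), a seller with a flexible belief will deliver a prescribed number of units at any prescribed price up to the lowest value in that belief. We use this to offer a menu.

\begin{lemma}
\label{lem:menu}
Assume {\rm(A)}. Let $N\ge2$ and $\ell=t_0<t_1<\dots<t_N\le h$. Put $I_1=[\ell,t_1]$ and $I_j=(t_{j-1},t_j]$ for $j\ge2$, and suppose that every $\mu_j=F|_{I_j}$ is flexible. Then $F|_{[\ell,t_N]}$ is flexible. Moreover, there is an integer $D$ with the following property. Let the integers $Q_1,\dots,Q_N,n$ and the real number $T_1$ satisfy
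\[
Q_1\ge D,\qquad Q_{j+1}\ge Q_j+D,\qquad n\ge Q_N+D,\qquad 0\le T_1\le(Q_1-D)\ell .
\]
Then $F|_{[\ell,t_N]}$ has an $n$ rounds equilibrium in which almost every type in $I_j$ buys $Q_j+O(1)$ units and pays $T_1+\sum_{1\le i<j}(Q_{i+1}-Q_i)t_i+O(1)$. The error terms depend only on $F$, $\pmax$ and the partition.
\end{lemma}
\begin{proof}
Put $\nu_j=\mu_1+\dots+\mu_j$. By induction on $N$, we may assume that $\nu_1,\dots,\nu_{N-1}$ are flexible. Fix giveaways for these beliefs and for the $\mu_j$, and extend them by idle rounds to a common length $K$. Let $G_j$ be the utility of the giveaway for $\mu_j$.

We construct a response of $\nu_N$ to any price $p\le\hat p$. The part $\mu_N$ accepts and $\nu_{N-1}$ rejects. Whenever the remaining belief is $\nu_j$ with $2\le j<N$, the seller posts $0$, the part $\mu_j$ accepts, and $\nu_{j-1}$ rejects. Once $\mu_j$ has been separated, there are $Q_j$ sales at a price $T_j/Q_j$, then idle rounds, and finally its giveaway.

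\emph{The payments.} Put $e_1=G_1$, $e_j(v)=v+G_j(v)$ for $1<j<N$, and $e_N(v)=v-p+G_N(v)$. These functions have slopes in $[0,K+1]$, and they are bounded in absolute value by $L=(K+1)h+\hat p$. We require $D\ge K+N$ and $D\ell\ge2L$. Let
\[
Z_j(v)=Q_jv-T_j+e_j(v),
\]
and define $T_2,\dots,T_N$ by $Z_{j+1}(t_j)=Z_j(t_j)$. Then
\begin{equation}
\label{eq:T}
\big|T_{j+1}-T_j-(Q_{j+1}-Q_j)t_j\big|\le2L ,
\end{equation}
so $T_j\ge D\ell-2L\ge0$ for $j\ge2$.

Each difference $Z_{j+1}-Z_j$ is increasing and vanishes at $t_j$. Hence $Z=\max_jZ_j$ equals $Z_j$ on $[t_{j-1},t_j]$. Also $Z\ge Z_1(\ell)\ge D\ell\ge L$, so $Z\ge e_i$ for every $i$. It follows that $Q_jt_{j-1}-T_j=Z(t_{j-1})-e_j(t_{j-1})\ge0$. Thus $0\le T_j/Q_j\le t_{j-1}$, and the continuation for $\mu_j$ is an equilibrium by (F2).

\emph{The buyer's incentives.} A type $v$ who joins group $i$ can obtain exactly
\[
(Q_iv-T_i)^++e_i(v)=\max\{Z_i(v),e_i(v)\}\le Z(v).
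\]
He obtains $Z(v)$ in his own group. So the prescribed actions are optimal in every screening round.

\emph{The seller's incentives.} At the belief $\nu_j$, with $2\le j<N$, the prescribed response has value at least $T_j|\mu_j|\ge(D\ell-2L)|\mu_j|$. For large $D$, (F1) shows successively for $j=2,\dots,N-1$ that it opens an equilibrium.

We now have a response of $\nu_N$ to $p$. Its value is at least $T_N|\mu_N|$. It is at most $(Q_N+K+1)h$, since no type pays more than the worth of the units he buys. Taking $Q_j=jD$ and $T_1=0$ gives condition 1 of Lemma~\ref{lem:test}. Increasing $Q_N$ gives condition 2, by~\eqref{eq:T}. Assumption (A) gives condition 3. So $\nu_N$ is flexible. After enlarging $D$ once more, (F1) shows that our response to the price $0$ opens an equilibrium. Its quantities are as claimed by construction, and its payments by~\eqref{eq:T}.
\end{proof}

\subsection{The characterization}
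Let $\mathcal E_n$ be the set of PBE outcomes of the $n$ rounds game. When $\varphi(F)>0$, let $\mathcal M$ be the set of mechanisms whose allocation rule is constant on $[\ell,\tau)$.

\begin{theorem}
\label{thm:main}
Let $F$ be diffuse, with $\ell>0$.
\begin{enumerate}
\item If $\varphi(F)\le0$, then for every $n$ the set $\mathcal E_n$ consists of the single outcome $x\equiv1$, $w\equiv\ell$.
\item Suppose that $\varphi(F)>0$ and that {\rm(A)} holds, as it does for every finite $\pmax$. Then there is a constant $C$ such that every sufficiently long game has a PBE with total revenue at most $C$. Moreover, $\mathcal E_n\to\mathcal M$ in Hausdorff distance.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, $F$ is $\ell$-soft. Lemma~\ref{lem:pool} gives existence, and Theorem~\ref{thm:rigid} gives the outcome.

For part 2, fix $0<\epsilon\le c\ell/4$. Take $t_1$ from Lemma~\ref{lem:bottom}, and cut $(t_1,h]$ into intervals $I_2,\dots,I_N$ of mass at most $\epsilon$. The restrictions of $F$ to these intervals are flexible by Lemma~\ref{lem:narrow}. By Lemma~\ref{lem:menu}, $F$ is flexible, and (F2) gives the equilibria with bounded revenue.

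\emph{Every equilibrium outcome is close to $\mathcal M$.} Given $(x,w)\in\mathcal E_n$, replace $x$ by $x(\ell)$ on $[\ell,\tau)$ and keep $u_0$. The new mechanism lies in $\mathcal M$. By Theorem~\ref{thm:bunch}, its allocation differs from $x$ by at most $2/n$, so its payment differs from $w$ by at most $4h/n$.

\emph{Every mechanism in $\mathcal M$ is close to an equilibrium outcome.} Given $(x,w)\in\mathcal M$, let $\tilde x=x(t_{j-1})$ on $I_j$ and keep $u_0$. The corresponding payment on $I_j$ is
\[
\tilde w=w(\ell)+\sum_{1\le i<j}\big(x(t_i)-x(t_{i-1})\big)t_i .
\]
On $I_j$ we have $0\le x-\tilde x\le x(t_j)-x(t_{j-1})$, and the difference is nonzero only on a set of mass at most $\epsilon$. For $j=1$ this uses that $x$ is constant on $[\ell,\tau)$. Hence $\int|x-\tilde x|\,dF\le\epsilon$ and $\int|x-\tilde x|\,dv\le\epsilon/c$. The two mechanisms are thus within distance $(1+h+1/c)\epsilon$.

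For large $n$, apply Lemma~\ref{lem:menu} with
\[
n'=n-(N+1)D,\qquad Q_j=\lfloor n'x(t_{j-1})\rfloor+jD,\qquad T_1=(Q_1-D)\,\frac{w(\ell)}{x(\ell)},
\]
where $T_1=0$ if $x(\ell)=0$. Its hypotheses hold because $0\le w(\ell)\le\ell x(\ell)$. The resulting outcome is within $O(1/n)$ of $(\tilde x,\tilde w)$, uniformly over $(x,w)\in\mathcal M$. Let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\subsection{The power of commitment}
If $\varphi(F)\le0$, then $R^*=\ell$ and every PBE earns the commitment revenue. The next theorem covers the other case.

\begin{theorem}
\label{thm:ratio}
Let $F$ be diffuse with $\ell>0$ and $\varphi(F)>0$, and assume {\rm(A)}. The set of PBE revenues per round converges in Hausdorff distance to $[0,\Rbest]$, and
\[
\Rbest\ \ge\ \max\{\ell,\,R^*-\ell\}\ \ge\ R^*/2 .
\]
The infimum of $\Rbest/R^*$ over diffuse distributions with $\varphi(F)>0$ is exactly $1/2$.
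\end{theorem}
\begin{proof}
Theorem~\ref{thm:bunch} bounds the revenue per round by $\Rbest+2R^*/n$. Conversely, fix a price $t$ with $t=\ell$ or $t\ge\tau$. The mechanism that posts $t$ with some probability, and otherwise makes no offer, belongs to $\mathcal M$. The revenues of these mechanisms fill $[0,\Rbest]$, so Theorem~\ref{thm:main} gives the convergence.

By definition $\Rbest\ge\ell$. Let $p^*$ be a monopoly price. If $p^*=\ell$ or $p^*\ge\tau$, then $\Rbest=R^*$. Otherwise, since $\varphi(F|_{[\ell,\tau]})=0$ by continuity,
\[
R^*=p^*F[p^*,\tau]+p^*F(\tau,h]\le\int_{(\ell,\tau]}v\,dF+R(\tau)=\ell F[\ell,\tau]+R(\tau)\le\ell+\Rbest .
\]

For tightness, let $H$ be large. Put mass $2/H$ uniformly on $[H,H+1]$, mass $H^{-3}$ uniformly on $[1,H+1]$, and the remaining mass at $\ell=1$. This distribution is diffuse, with $\varphi(F)>0$ and $R^*\ge R(H)\ge2$. For every $t\ge\tau$,
\[
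R(t)\le\int_{(\tau,h]}v\,dF=\int_{(1,h]}v\,dF-F[1,\tau].
\]
The right side tends to $2-1=1$ as $H\to\infty$. Hence $\Rbest\to1$.
\end{proof}

Finally, consider the partial commitment game of \citet{DPS19}, in which the seller may never exceed a price that the buyer has accepted. They note in a footnote that backward induction in that game rules out the rejection of prices below the support of the belief. Appendix~\ref{app:partial} writes out the argument, which gives the following guarantee.

\begin{proposition}
\label{prop:partial}
For every $F$, every PBE of the $n$ rounds partial commitment game has revenue at least $n\ell$.
\end{proposition}

Under the assumptions of Theorem~\ref{thm:ratio}, the promise not to raise prices therefore replaces a bounded revenue guarantee by a linear one.

\section{Directions for further research}
\label{sec:conc}
Three questions remain open. The first is whether assumption (A) always holds when prices are unbounded. The second is to characterize the outcomes when $F$ has atoms above $\ell$. Theorems~\ref{thm:rigid} and~\ref{thm:bunch} still apply, but the two-type analysis of \citet{HT88} suggests that $\varphi$ alone cannot settle that case. The third concerns selection. Our equilibria are not Markov, they use the indifference of the buyer, and we have not estimated how long the horizon must be. It would be useful to know which of these outcomes survive small payoff shocks.

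\appendix
\section{The guarantee under partial commitment}
\label{app:partial}
\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Consider a continuation game with $k$ rounds, belief $\mu$ and current price cap $P$. Put $a=\min\supp\mu$ and $z=\min\{a,P\}$. We show by induction on $k$ that every equilibrium has revenue at least $kz|\mu|$ and $U(a)\le k(a-z)$. The case $k=0$ is trivial.

Suppose that a price $p<z$ is rejected with positive probability, and let $a'=\min\supp\mu_\rej$. By induction, $W_\rej(a')\le(k-1)(a'-p)$. Accepting now and in every later round gives type $a'$ at least $k(a'-p)$, a contradiction. So $p$ is accepted almost surely and becomes the cap. By induction it earns exactly $kp|\mu|$. The equilibrium revenue is therefore at least $kz|\mu|$, and the seller almost surely posts a price $p\ge z$.

After such a price, $a$ is the lowest point of the support of $\mu_\rej$ or of $\mu_\acc$. In the first case $W(a)\le(k-1)(a-z)$. In the second case $W(a)\le a-p+(k-1)(a-\min\{a,p\})$. Both bounds are at most $k(a-z)$. This completes the induction, and at the start of the game $z=\ell$.
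\end{proof}

\end{document}
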